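# Deciding Without Identifying Near-Optimal Regions in Continuous Simulation Optimization: Minimax Complexity and Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation study often ends before resource prices and the acceptable loss in performance are fixed. One way to prepare for these later choices is to identify all near-optimal regions. For a response surface of Matérn smoothness $\nu$ in dimension $d$, this takes about $\eta^{-(2+d/\nu)}$ evaluations at accuracy $\eta$. We show that the decisions themselves are far cheaper, once accuracy is required for typical prices and tolerances rather than for all of them. For $\nu\ge1$ and a known optimal value, $\widetilde\Theta(\eta^{-2-2d/(2\nu+d)})$ evaluations are necessary and sufficient to return an acceptable design with cost within $\eta$ of the least possible, for all but a small fixed fraction of prices and tolerances. This exponent is below $4$ in every dimension. When performance is traded directly against cost, we determine the minimax exponent for every $\nu>0$. It has five regimes, is at most $3$ for $\nu\ge1$ and at most $2$ for $\nu\ge2$, and is unbounded in $d$ exactly when $\nu<1$. These rates need no concavity, margin, or covering condition, and one adaptive procedure attains all of them.

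## 1 Introduction

Simulation optimization searches for a good design of a stochastic system using noisy evaluations of its expected performance $f$. The design that is finally implemented also depends on quantities outside the simulation model, such as wages and the loss in performance that management will accept. These are often settled only after the evaluation budget has been spent.

Zheng et al. (2026) address this situation by identifying the acceptable regions
$$
\mathcal S_\tau=\{x\in\mathcal X:f^\star-f(x)<\tau\},\qquad f^\star=\max_{\mathcal X}f,
$$
simultaneously for all tolerances $\tau\le T$. In their contact-center example, the manager later chooses $\tau$ and deploys the cheapest design in $\mathcal S_\tau$. They prove that identification to accuracy $\eta$ costs $\widetilde\Theta(\eta^{-(2+d/\nu)})$ evaluations, even when the optimum is known. With a Matérn-$5/2$ kernel and twenty staffing levels, this is $\eta^{-10}$. The regions, however, are an intermediate product. The manager needs one good design for the prices and tolerance that eventually apply.

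Preparing decisions for circumstances revealed later is the subject of offline simulation for online application (Hong and Jiang, 2019), selection with covariates (Shen et al., 2021), and contextual experimental design (Pearce and Branke, 2018; Zanette et al., 2021; Li et al., 2023). The general guarantees in this literature scale with the feature dimension or the information gain. For Matérn kernels they do not improve on $\eta^{-(2+d/\nu)}$, which is also the minimax cost of optimization alone (Scarlett et al., 2017). Faster rates are available under strong convexity (Lin et al., 2025) or a margin condition (Hu et al., 2022), but a simulation response need not satisfy either. We therefore ask:

- **Q1:** *Must a study pay the cost of region identification in order to support decisions whose prices and tolerance are fixed afterwards?*
- **Q2:** *If not, how many evaluations do these decisions require when only smoothness is assumed?*

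We model the later price vector and tolerance as random with bounded density. The decision may also involve an arbitrary compact feasible set and a nonconvex base cost. We propose Sampling by Influence on DEcisions (SIDE), which measures a local feature of $f$ only as precisely as its effect on future decisions requires. Our contributions are the following.

1. **Least-cost acceptable designs (Q1).** For $\nu\ge1$, the decision in the contact-center example has minimax complexity $\widetilde\Theta(\eta^{-2-2d/(2\nu+d)})$ when $f^\star$ is known (Theorems 3.1 and 5.3). The returned design meets the tolerance exactly, and its excess cost is at most $\eta$. An unknown $f^\star$ adds the cost of one optimization run (Corollary 5.1).

2. **All exponents for net benefit (Q2).** Suppose the manager selects the point on the tradeoff curve that maximizes performance minus cost. Mean regret $\eta$ then costs $\widetilde\Theta(\eta^{-\kappa})$ evaluations (Theorems 3.2 and 5.2), where for $d\ge2$
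$$
\kappa=\begin{cases}
2+d(1-\nu)/\nu, & 0<\nu\le 1-1/d,\\
2+1/\nu, & 1-1/d\le\nu\le1,\\
4-\nu, & 1\le\nu\le3/2,\\
(2\nu+2)/(2\nu-1), & 3/2\le\nu\le2,\\
(2\nu+2d)/(2\nu+d-2), & \nu\ge2.
\end{cases}\tag{1}
$$

3. **Unpriced coordinates.** If $\nu\ge2$ and only $r<d$ coordinates carry uncertain prices, the net-benefit exponent is
$$
\kappa_r=2+\max\Big\{\frac{d-r}{\nu},\ \frac{2d}{2\nu+r}\Big\}\tag{2}
$$
(Theorems 3.2 and 5.4). It equals $2+d/\nu$ at $r=0$ and stays bounded when $d-r$ is bounded.

For $\nu=5/2$ and $d=20$, the exponent falls from $10$ for region identification to $3.6$ for least-cost acceptable designs, and to $45/23<2$ for net benefit.

The first exponent is that of estimating $f$ in $L_2$ (Stone, 1982), but an $L_2$ estimate does not deliver it. The selected designs may occupy an unknown set of volume zero, and an optimizer is drawn to the places where the estimate errs. We handle these difficulties with a bound on how many cells can be near-optimal under random prices (Theorem 5.1) and a contraction inequality that lets an inaccurate model guide the sampling (Lemma 4.1).

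Several ingredients have precedents. Random linear perturbations are known to isolate and stabilize optimizers (Beier and Vöcking, 2006), and Lemma A.3 adapts the monotonicity argument of Agarwal et al. (2019) and Suggala and Netrapalli (2020). Lemma A.2 is a counterpart, for indicator kernels, of lower bounds on entropic transport costs (Chizat et al., 2020; Carlier et al., 2023). Our sampling score resembles the knowledge gradient (Frazier et al., 2008). The estimator uses hierarchical interpolation (Bungartz and Griebel, 2004) and soft thresholding (Donoho, 1995).

Section 2 defines the model, Section 3 gives the lower bounds, Section 4 describes SIDE, and Section 5 states its guarantees. Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Simulation Model and Decision Guarantees

Let $\mathcal X=[0,1]^d$ with $d\ge2$. Let $\mathcal F$ be the ball of known radius $B$ in the reproducing kernel Hilbert space of a normalized Matérn kernel with smoothness $\nu>0$. Its norm is equivalent to that of $H^s(\mathcal X)$ with $s=\nu+d/2$ (Wendland, 2004). A procedure chooses $x_1,\dots,x_N\in\mathcal X$ sequentially and observes $f(x_t)$ plus noise, for an unknown $f\in\mathcal F$. The noise is conditionally $\sigma$-sub-Gaussian in the upper bounds and independent $N(0,\sigma^2)$ in the lower bounds.

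A *scenario* $\omega=(A,c_0)$ consists of a nonempty compact set $A\subseteq\mathcal X$ of implementable designs and a continuous base cost $c_0:A\to[-d,d]$. It is drawn from a known law $\Pi$ with countable support. No bound below depends on $\Pi$. The simplest case is the single scenario $A=\mathcal X$, $c_0=0$.

After the study, a *context* $\xi=(\omega,p,\tau)$ is revealed. Its components are independent, with $p$ uniform on $[0,1]^d$ and $\tau$ uniform on $[0,T]$. The cost of a design is
$$
c(x)=c_0(x)+p\cdot x .
$$
The procedure must return $\widehat x\in A$ without further simulation. We write $\mathbb E_\xi$ and $\mathbb P_\xi$ for averages over the context with the data held fixed. We consider two decisions.

**Tolerance decision.** The decision succeeds if $A\cap\mathcal S_\tau$ is empty, or if
$$
\widehat x\in\mathcal S_\tau\quad\text{and}\quad c(\widehat x)\le\inf_{A\cap\mathcal S_\tau}c+\eta .\tag{3}
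$$
Let $n_{\rm tol}(\eta,\gamma)$ be the smallest budget such that, for every $\Pi$, some procedure given $f^\star$ fails with probability at most $\gamma$ for every $f\in\mathcal F$.

**Net-benefit decision.** The regret is $\max_A(f-c)-(f-c)(\widehat x)$. Let $n_{\rm net}(\eta)$ be the smallest budget such that, for every $\Pi$, some procedure has expected regret at most $\eta$ for every $f\in\mathcal F$.

We say that *only $r$ coordinates are priced* if $p_1,\dots,p_r$ are as above and the other prices are zero. All coordinates are priced unless stated otherwise.

Constants $C$, and those hidden by $\lesssim$ and $\asymp$, depend only on $d$, the kernel, $B$, $\sigma$, and $T$. A tilde also hides powers of logarithms and, for tolerance decisions, dependence on the fixed $\gamma$.

### 2.2 Multilevel Interpolation and Smoothness

Let $\ell=\lceil s\rceil$. For $h=1,1/2,1/4,\dots$, define the nodes $Z_h=(h/\ell)\mathbb Z^d\cap\mathcal X$ and the cubes $Q_z=z+[-h,h]^d$, $z\in Z_h$. Nodes at different scales are treated as distinct. Let $I_h$ be continuous piecewise Lagrange interpolation at $Z_h$, of degree $\ell$ in each coordinate on each dyadic cube of side $h$. Set $I_2=0$.

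**Lemma 2.1.** *There are fixed functions $\psi_z$ and a constant $B_1\ge1$ such that every $f\in\mathcal F$ satisfies $I_hf-I_{2h}f=\sum_{z\in Z_h}\theta_z\psi_z$, where:*

1. *$\psi_z$ vanishes outside $Q_z$, $|\psi_z|\le1/2$, and $|\psi_z(x)-\psi_z(x')|\le\|x-x'\|_\infty/h$;*
2. *$\theta_z$ is a known linear combination of at most $C$ values of $f$, with weights bounded by $C$;*
3. *$\sum_{z\in Z_h}\theta_z^2\le B_1^2h^{2\nu}$ and $\|f-I_hf\|_\infty\le B_1h^\nu$.*

Thus at most a constant multiple of $h^{2\nu}/a^2$ coefficients at scale $h$ can have size $a$. Measuring one of them to accuracy $a$ takes about $a^{-2}$ evaluations.

## 3 The Unavoidable Cost of Deferred Decisions

**Theorem 3.1 (Tolerance lower bound).** *Let $\nu\ge1$. There is a constant $\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and all sufficiently small $\eta$,*
$$
n_{\rm tol}(\eta,\gamma)\gtrsim\eta^{-2-2d/(2\nu+d)} .
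$$
*The bound holds for the single scenario $A=\mathcal X$, $c_0=0$.*

**Theorem 3.2 (Net-benefit lower bound).** *For every $\nu>0$ and all sufficiently small $\eta$, $n_{\rm net}(\eta)\gtrsim\eta^{-\kappa}$. If $\nu\ge2$ and only $r<d$ coordinates are priced, then $n_{\rm net}(\eta)\gtrsim\eta^{-\kappa_r}$. Each bound holds for a single known scenario, which may depend on $\eta$.*

The lower bounds for optimization and region identification hide one narrow bump anywhere in a large set. Under random prices, different parts of the design space matter for different decisions. A hard instance must then either confine its bump to a small set or hide one bump in each of many blocks. The bumps share one norm budget, so more blocks force wider bumps.

This tension produces the regimes in (1). For $\nu<1$, the bumps are much narrower than their blocks, and the study must search for them. For $\nu\ge1$, the hardest blocks contain just two designs. In the last three regimes, these blocks fill sets of effective dimension $4-2\nu$, $1$, and $d$, respectively.

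## 4 Sampling by Influence on DEcisions (SIDE)

SIDE works in rounds. Each round uses the previous model to decide which coefficients matter, measures them afresh, and builds a new model.

**Objectives.** For a surface $g$ and a context $\xi$, define on $A$
$$
G^g(x)=\begin{cases}
g(x)-c(x), &\text{net benefit},\\
-c(x)-2M\,[\,f^\star-g(x)-\tau+\eta/(2M)\,]_+, &\text{tolerance}.
\end{cases}\tag{4}
$$
For tolerance decisions, $M\ge1$ is a penalty weight of order $1/\gamma$. For net benefit, set $M=1$.

**Influence.** For continuous functions $G,E$ on $A$, let $\Delta_G=\max_AG-G$ and define the second difference
$$
\begin{aligned}
D_G(E)&=\max(G+E)+\max(G-E)-2\max G\\
&=\max_{x,x'}\{E(x)-E(x')-\Delta_G(x)-\Delta_G(x')\}.
\end{aligned}\tag{5}
$$
Given a model $g$, put $G=G^g$ and
$$
q_z(b)=\mathbb P_\xi\{\Delta_G(x)\le b\text{ for some }x\in A\cap Q_z\}.
$$
The *influence* of node $z$ at amplitude $b$ is
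$$
\Phi_z(b)=\begin{cases}\mathbb E_\xi D_G(b\psi_z),&\text{net benefit},\\ b\,q_z(b),&\text{tolerance}.\end{cases}
$$
In both cases $\Phi_z(b)\le b\,q_z(b)$. Indeed, $D_G(b\psi_z)\le b$. If it is positive, both maximizing points in (5) have gap at most $b$, and one of them lies in $Q_z$. Computing influences requires no simulation.

**Sample allocation.** Fix an accuracy level $\varepsilon\in(0,1/2)$. Use the dyadic scales from $h=1$ down to the first one with $h^\nu\le\varepsilon$. Let $\mathcal P$ be the set of pairs $(h,a)$ in which $h$ is such a scale and $a$ is an integer power of two with $\varepsilon\le a\le2B_1h^\nu$.

Let $J$ be $2(2\ell+1)^d$ times the number of scales, so that at most $J$ cubes $Q_z$ contain either of two given points. Set $L=16MJ$ and $R=\lceil\log_4(M/\varepsilon)\rceil$.

---

**Algorithm 1: SIDE**

**Require:** $\varepsilon$, an error probability $\delta$, the law $\Pi$, and an objective in (4).

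1. Set $\widehat f_0=0$. For $k=1,\dots,R$, perform steps 2–5.
2. For each $(h,a)\in\mathcal P$, compute $\Phi_z(La)$, $z\in Z_h$, under the model $\widehat f_{k-1}$.
3. If $\sum_{z\in Z_h}\Phi_z(La)\le\varepsilon$, set $Z(h,a)=\varnothing$. Otherwise set $Z(h,a)=\{z\in Z_h:\Phi_z(La)>\varepsilon a^2h^{-2\nu}\}$.
4. For each node in some $Z(h,a)$, let $a_z$ be the smallest such $a$. Form an estimate $\widetilde\theta_z$ from $\lceil Ca_z^{-2}\log(M/(\varepsilon\delta))\rceil$ new replications at each point defining $\theta_z$. Set $\widehat\theta_z=\operatorname{sign}(\widetilde\theta_z)(|\widetilde\theta_z|-a_z/4)_+$.
5. Set $\widehat\theta_z=0$ at all other nodes, and let $\widehat f_k=\sum_z\widehat\theta_z\psi_z$.
6. When a context is revealed, **return** a maximizer $\widehat x$ of $G^{\widehat f_R}$.

---

Let $\mathcal E_\delta$ be the event that $|\widetilde\theta_z-\theta_z|\le a_z/4$ for every estimate in every round. The sampling plan of a round is fixed at its start, and there are at most $CR\varepsilon^{-d/\nu}$ estimates. A sub-Gaussian union bound therefore gives $\mathbb P(\mathcal E_\delta)\ge1-\delta$ when the constant in step 4 is large enough.

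**Correcting the model.** Influences are computed under a model that may be far from $f$. Part 3 of the next lemma controls the resulting error.

**Lemma 4.1.** *For continuous functions $G,G',E$ on $A$:*

1. *$0\le D_G(tE)\le|t|D_G(E)$ for $|t|\le1$;*
2. *every maximizer $\widehat x$ of $G+E$ satisfies $\Delta_G(\widehat x)\le D_G(2E)$;*
3. *$D_G(E)\le\frac12D_{G'}(2E)+D_G(G'-G)$.*

It follows that each round divides the inherited error by four, which gives the following guarantee.

**Proposition 4.1.** *On $\mathcal E_\delta$, the output of SIDE satisfies*
$$
\mathbb E_\xi\,\Delta_{G^f}(\widehat x)\le CM\varepsilon\log^2(1/\varepsilon).
$$
*This holds for any number of priced coordinates.*

## 5 Theoretical Guarantees for Deferred Decisions

### 5.1 Near-Optimal Designs under Random Prices

It remains to count the nodes that SIDE selects. The next theorem plays the role of a covering assumption, but it holds for every objective.

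**Theorem 5.1.** *Let $d\ge1$, and let $g:[0,1]^d\to[-\infty,\infty)$ be upper semicontinuous and not identically $-\infty$. Let $G(x)=g(x)-p\cdot x$ with $p$ uniform on $[0,1]^d$. For every scale $h$, every $b>0$, and every $Z\subseteq Z_h$,*
$$
\sum_{z\in Z}q_z(b)\le C\sum_{j=0}^d(b/h^2)^{j/2}\min\{1,|Z|h^j\}^{1/2}.\tag{6}
$$
*Moreover,*
$$
\mathbb E\,D_G(b\psi_z)\le Cb^2/h\qquad\text{for every }z\in Z_h,\tag{7}
$$
$$
\sum_{z\in Z_h}\mathbb E\,D_G(b\psi_z)\le Cb^2/h^2\qquad\text{if }b\le h^2.\tag{8}
$$
*The constants do not depend on $g$.*

For fixed $\omega$ and $\tau$, both objectives in (4) have this form, with $g=-\infty$ outside $A$. The three bounds are preserved by averaging over $\omega$ and $\tau$. They therefore apply to every model that SIDE constructs.

### 5.2 Evaluation Complexity of the Two Decisions

**Theorem 5.2 (Net benefit).** *Let $\nu>0$ and $\eta,\delta\in(0,1/2)$. For a suitable $\varepsilon$, SIDE always uses $\widetilde O(\eta^{-\kappa})$ evaluations. On $\mathcal E_\delta$, its regret averaged over contexts is at most $\eta$.*

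**Theorem 5.3 (Least-cost acceptable designs).** *Let $\nu\ge1$ and $\eta,\gamma,\delta\in(0,1/2)$. For suitable $M\asymp1/\gamma$ and $\varepsilon$, SIDE always uses $\widetilde O(\eta^{-2-2d/(2\nu+d)})$ evaluations. On $\mathcal E_\delta$, its tolerance decision fails on a set of contexts of probability at most $\gamma$. This remains true if $f^\star$ in (4) is replaced by any number within $\eta/(16M)$ of it.*

The net-benefit regret never exceeds $2B+3d$. Taking $\delta$ of order $\eta$ or $\gamma$, and using Section 3, we obtain
$$
n_{\rm net}(\eta)=\widetilde\Theta(\eta^{-\kappa})\quad(\nu>0),\qquad
n_{\rm tol}(\eta,\gamma)=\widetilde\Theta\big(\eta^{-2-2d/(2\nu+d)}\big)\quad(\nu\ge1,\ \gamma\le\gamma_0).
$$
Whenever (3) holds, the interval $[c(\widehat x)-\eta,c(\widehat x)]$ contains the least acceptable cost. The study thus also shows the manager the cost–performance tradeoff at most prices and tolerances.

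**Remark 5.1 (Choices made after seeing the output).** On $\mathcal E_\delta$, the guarantees hold with the data fixed. The manager may therefore choose $(p,\tau)$ using the data and the scenario. If this choice has conditional density at most $\Lambda$ relative to the uniform law, the mean regret and the failure probability grow by at most the factor $\Lambda$. SIDE does not need to know this density.

The region lower bound of Zheng et al. (2026, Theorem 3.1) also holds when $f^\star$ is given. When it is not given, their optimization result supplies it.

**Corollary 5.1 (Unknown optimal value).** *Let $\nu\ge1$. Suppose that, for known $K,\alpha,c_\rho,u_0$ and all $0<u\le u_0$, the set $\{f^\star-f\le u\}$ is covered by $K$ balls of radius $c_\rho u^{1/\alpha}$. Without knowledge of $f^\star$, the tolerance decision can be made with failure probability at most $\gamma$ using*
$$
\widetilde O\big(K\eta^{-\max\{2,\,2+d/\nu-d/\alpha\}}+\eta^{-2-2d/(2\nu+d)}\big)
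$$
*evaluations, with constants that also depend on $\alpha,c_\rho,u_0$.*

For finitely many quadratic peaks and $\nu\ge2$, the first term is $K\eta^{-2}$.

### 5.3 Partially Priced Designs

Some design variables, such as routing probabilities, consume no priced resource.

**Theorem 5.4.** *Let $\nu\ge2$, and suppose only $r<d$ coordinates are priced. SIDE achieves the accuracy guarantees of Theorems 5.2 and 5.3 with $\widetilde O(\eta^{-\kappa_r})$ evaluations. In particular, $n_{\rm net}(\eta)=\widetilde\Theta(\eta^{-\kappa_r})$.*

## 6 Conclusions and Discussion

Identifying near-optimal regions has a sample exponent that grows linearly with dimension. For $\nu\ge1$, the decisions that motivate those regions have exponents bounded in every dimension, and SIDE attains them. The saving comes from uncertainty in the prices, which prevents large sets of designs from remaining nearly tied.

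The guarantee differs in kind from a simultaneous region certificate, because it covers most contexts or their average. Some such relaxation is necessary: accurate net benefit at every price includes $p=0$, which is ordinary optimization. Only the exponent of $1/\eta$ is bounded in $d$; the constants and the powers of logarithms depend on $d$. We also count simulation evaluations and not the computation of influences. The exact exponent of the tolerance decision for $\nu<1$, and its sharp dependence on $\gamma$, remain open.

# Appendices

Appendix A proves the main results and states the lemmas they use. Appendix B proves all lemmas.

## A Proofs of the Main Results

Fix $\varphi\in C_c^\infty((-1/2,1/2)^d)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-1/4,1/4]^d$. For $h\le1$, any sum of at most $m$ bumps $\pm a\varphi((\cdot-z)/h)$ with disjoint supports has RKHS norm at most
$$
C_\varphi\sqrt m\,a\,h^{-\nu}.\tag{A.1}
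$$
Indeed, its $H^j(\mathbb R^d)$ norm is $O(\sqrt m\,ah^{d/2-j})$ for $j=0$ and $j=\ell$. Interpolating to $j=s$ and restricting to $\mathcal X$ gives (A.1).

We also use the standard identity for adaptive sampling with Gaussian noise,
$$
\operatorname{KL}(P_f,P_g)=\frac1{2\sigma^2}\mathbb E_f\sum_{t=1}^N\{f(x_t)-g(x_t)\}^2.\tag{A.2}
$$

### A.1 Proof of Theorem 3.1

We use Assouad's method (Tsybakov, 2009). Let $f_0(x)=-\mu\|x-\mathbf 1\|_2^2$, where the constant $\mu\in(0,T]$ is small enough that $f_0$ has norm at most $B/2$.

Restrict attention to $p\in(1/2,1)^d$ and $\tau\in(\mu/16,\mu/4)$, and put
$$
x_0=\mathbf 1-\sqrt{\tau/\mu}\;p/\|p\|_2 .
$$
The map $(p,\tau)\mapsto(x_0,\|p\|_2)$ is a diffeomorphism onto an open set. These contexts therefore give $x_0$ a density bounded below on some fixed closed cube $U\subset(0,1)^d$.

Place $m\asymp h^{-d}$ disjoint open cubes of side $h$ in $U$, with centers $z$. Let $a=\lambda h^s$ for a small constant $\lambda$. For signs $v=(v_z)$, define
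$$
f_v=f_0+a\sum_zv_z\,\varphi((\cdot-z)/h).
$$
By (A.1), $f_v\in\mathcal F$. Since $f_0$ is bounded away from zero on $U$, we have $f_v^\star=0$ for small $h$.

Suppose $\|x_0-z\|_\infty\le h/8$. For each $z$, such contexts have probability $\gtrsim h^d$. Put
$$
\varrho_\pm=\sqrt{(\tau\pm a)/\mu},\qquad V_\pm=p\cdot\mathbf 1-\|p\|_2\,\varrho_\pm .
$$
Since $f_v\le f_0+a$, every acceptable design of cost at most $V_-+a$ lies in the cap
$$
\{x:\|x-\mathbf 1\|_2\le\varrho_+,\ p\cdot x\le V_-+a\}.
$$
This cap contains $x_0$ and has height $O(a)$, so its diameter is at most $C\sqrt a$. Because $s\ge2$, the diameter is at most $h/8$ for small $\lambda$. Hence $f_v=f_0+v_za$ on the cap, and the infimum of the cost over acceptable designs is exactly $V_{v_z}$.

Since $V_--V_+\asymp a$, we can choose $h$ so that $a\asymp\eta$ and $V_--V_+>\eta$. A successful decision has cost in $[V_{v_z},V_{v_z}+\eta]$, and so it reveals $v_z$.

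Draw $v$ uniformly, and let $N_z$ count evaluations in the cube centered at $z$. By (A.2), Pinsker's inequality, and Jensen's inequality, every test of $v_z$ errs with probability at least $\frac12(1-(a/\sigma)\sqrt{\mathbb EN_z})$. If $N\le\sigma^2m/(4a^2)$, the average of these bounds over $z$ is at least $1/4$. The failure probability is then $\gtrsim mh^d\gtrsim1$. Finally, $m/a^2\asymp\eta^{-2-d/s}$ and $d/s=2d/(2\nu+d)$. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.1.** *Suppose $r\le d$ coordinates are priced. Let $m_i,n_i\ge1$ be integers with $m_i=1$ for $i>r$. Put $m=\prod_im_i$ and $n=\prod_in_i$. Assume $n\ge2$ and*
$$
8m_in_ih\le1,\qquad 8am_i^2\le1\quad\text{for all }i,\qquad C_\varphi\sqrt m\,ah^{-\nu}\le B .
$$
*Then there is a scenario for which every procedure with $N\le\sigma^2mn/(8a^2)$ has worst-case expected regret*
$$
\gtrsim a\prod_{i\le r:\,n_i>1}\min\{1,\ am_i/(n_ih)\}.
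$$

Apply the lemma with the parameters below, taking $r=d$ in the first five rows. Unlisted $m_i$ and $n_i$ equal one. A power $h^{-e}$ listed for $m_i$ or $n_i$ stands for $\lceil h^{-e}/32\rceil$, and $a$ is a small constant times the listed power. The hypotheses then hold for all small $h$. The last two columns give orders of magnitude.

| Range | $m_i$ | $n_i$ | $a$ | $mn/a^2$ | Regret |
|---|---|---|---|---|---|
| $\nu<1$ | | all $h^{\nu-1}$ | $h^\nu$ | $h^{-2\nu-d(1-\nu)}$ | $h^\nu$ |
| $\nu<1$ | $m_1=m_2=h^{-\nu}$ | $n_1=n_2=h^{\nu-1}$ | $h^{2\nu}$ | $h^{-2-4\nu}$ | $h^{2\nu}$ |
| $1\le\nu\le3/2$ | $m_1=h^{-1},\ m_2=h^{2\nu-3}$ | $n_1=2$ | $h^2$ | $h^{2\nu-8}$ | $h^2$ |
| $3/2\le\nu\le2$ | $m_1=h^{-1}$ | $n_1=2$ | $h^{\nu+1/2}$ | $h^{-2\nu-2}$ | $h^{2\nu-1}$ |
| $\nu\ge2$ | all $h^{-1}$ | $n_1=2$ | $h^{\nu+d/2}$ | $h^{-2\nu-2d}$ | $h^{2\nu+d-2}$ |
| $r<d$ | | $h^{-1}$ for $i>r$ | $h^\nu$ | $h^{r-d}a^{-2}$ | $a$ |
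| $r<d,\ \nu\ge2$ | $h^{-1}$ for $i\le r$ | $h^{-1}$ for $i>r$ | $h^{\nu+r/2}$ | $h^{-d}a^{-2}$ | $a$ |

Choose $h$ so that the last column is a sufficiently large constant times $\eta$. The first five rows give (1), and the last two give (2). ∎

### A.3 Proof of Proposition 4.1

Work on $\mathcal E_\delta$. Write $G=G^f$, $G_k=G^{\widehat f_k}$, and $E_k=G_k-G$. We first show that
$$
\mathbb E_\xi D_{G_{k-1}}(8E_k)\le CM\varepsilon\log^2(1/\varepsilon).\tag{A.3}
$$

In round $k$, let $e_z=\widehat\theta_z-\theta_z$. Soft thresholding gives $|e_z|\le|\theta_z|$ at every node, and $|e_z|\le a/2$ for $z\in Z(h,a)$.

Let $Z^*=\{z:|e_z|>\varepsilon\}$. For $z\in Z^*\cap Z_h$, let $a(z)$ be the power of two with $a(z)/2<|e_z|\le a(z)$. By Lemma 2.1, $(h,a(z))\in\mathcal P$ and
$$
\widehat f_k-f=\sum_{z\in Z^*}e_z\psi_z+u,\qquad\|u\|_\infty\le(J+B_1)\varepsilon .
$$
Write $\Delta=\Delta_{G_{k-1}}$.

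For net benefit, $E_k=\widehat f_k-f$. Fix $x,x'\in A$. At most $J$ nodes of $Z^*$ have a cube containing $x$ or $x'$. Summing over these nodes,
$$
\begin{aligned}
&8E_k(x)-8E_k(x')-\Delta(x)-\Delta(x')\\
&\quad\le16\|u\|_\infty+\frac1J\sum_z\big\{8Je_z(\psi_z(x)-\psi_z(x'))-\Delta(x)-\Delta(x')\big\}\\
&\quad\le16\|u\|_\infty+\sum_{z\in Z^*}D_{G_{k-1}}(La(z)\psi_z),
\end{aligned}
$$
where the last step uses (5) and part 1 of Lemma 4.1.

For tolerance decisions, $|E_k|\le2M|\widehat f_k-f|$, and (5) gives $D_{G_{k-1}}(8E_k)\le2\max_x\{8|E_k(x)|-\Delta(x)\}$. Since $|\psi_z|\le1/2$,
$$
8|E_k(x)|-\Delta(x)\le16M\|u\|_\infty+\frac1J\sum_{z\in Z^*:\,x\in Q_z}\{La(z)/2-\Delta(x)\}.
$$
Each summand is at most $La(z)/2$, and it is positive only if $Q_z$ contains a design with gap at most $La(z)$.

In both cases, therefore,
$$
\mathbb E_\xi D_{G_{k-1}}(8E_k)\le32M\|u\|_\infty+\sum_{z\in Z^*}\Phi_z(La(z)).
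$$
Fix $(h,a)\in\mathcal P$ and consider the nodes of $Z^*\cap Z_h$ with $a(z)=a$. They satisfy $|\theta_z|>a/2$, so there are at most $4B_1^2h^{2\nu}/a^2$ of them. None belongs to $Z(h,a)$, because $|e_z|>a/2$. By step 3, either their total influence is at most $\varepsilon$, or each has influence at most $\varepsilon a^2h^{-2\nu}$. Either way they contribute at most $4B_1^2\varepsilon$. Since $|\mathcal P|\lesssim\log^2(1/\varepsilon)$, (A.3) follows.

Now put $\mathcal D_k=D_G(2E_k)$. Parts 1 and 3 of Lemma 4.1 give, in every context,
$$
2\mathcal D_k\le D_G(4E_k)\le\tfrac12D_{G_{k-1}}(8E_k)+D_G(E_{k-1})\le\tfrac12D_{G_{k-1}}(8E_k)+\tfrac12\mathcal D_{k-1}.
$$
Also $\mathcal D_0\le4\|E_0\|_\infty\le8MB$. Averaging, iterating, and using (A.3) yields
$$
\mathbb E_\xi\mathcal D_R\le8MB\,4^{-R}+CM\varepsilon\log^2(1/\varepsilon).
$$
The first term is at most $8B\varepsilon$. Part 2 of Lemma 4.1 gives $\Delta_G(\widehat x)\le\mathcal D_R$. ∎

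### A.4 Proof of Theorem 5.1

In the next two lemmas, $g$ and $G$ are as in Theorem 5.1, and $\Delta_p$ denotes the gap function at price $p$.

**Lemma A.2.** *Let $\Gamma=\{(x,p)\in[0,1]^d\times[0,1]^d:\Delta_p(x)\le b\}$. The integral operator with kernel $\mathbf 1_\Gamma$ has norm at most $(32b)^{d/2}$ on $L_2([0,1]^d)$.*

**Lemma A.3.** *If $\chi:[0,1]\to\mathbb R$ is nondecreasing and $1$-Lipschitz, then for every coordinate $i$ and every $\lambda>0$,*
$$
\mathbb E\,D_G\big(x\mapsto\lambda\chi(x_i)\big)\le2\lambda^2\{\chi(1)-\chi(0)\}.
$$

**Reduction to concave objectives.** Let $\Psi(p)=\max_x\{g(x)-p\cdot x\}$, and replace $g$ by $\inf_{p\in\mathbb R^d}\{\Psi(p)+p\cdot x\}$. This function is concave, upper semicontinuous, and at least $g$, and it has the same $\Psi$. Gaps can only decrease, so the left sides of (6)–(8) can only increase. We may thus assume that $X_p=\{x:\Delta_p(x)\le b\}$ is compact and convex.

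**Proof of (6).** For $I\subseteq\{1,\dots,d\}$, let $\pi_I$ be the coordinate projection. Write $|\cdot|$ for volume in the relevant dimension, with zero-dimensional volume read as one.

Adding a coordinate segment of length $2h$ to a convex set lengthens each nonempty section in that direction by $2h$. Inside a compact set $Y$, the added volume is therefore at most $2h$ times the volume of the intersection of the two projections along that direction. Applying this to each coordinate in turn gives
$$
|(X_p+[-h,h]^d)\cap Y|\le\sum_I(2h)^{d-|I|}\,|\pi_IX_p\cap\pi_IY| .
$$
Take $Y=\bigcup_{z\in Z}(z+[-2h,2h]^d)$, a union with bounded overlap. If $X_p$ meets $Q_z$, then $X_p+[-h,h]^d$ contains a cube of side $2h$ inside $z+[-2h,2h]^d$. Hence
$$
\#\{z\in Z:Q_z\cap X_p\ne\varnothing\}\le C\sum_Ih^{-|I|}\,|\pi_IX_p\cap\pi_IY| .\tag{A.4}
$$
Let $|I|=j\ge1$, and fix the prices outside $I$. Then $\pi_IX_p$ is the $b$-optimal set of the $j$-dimensional problem obtained by maximizing over the other coordinates. Lemma A.2, applied to the indicator of $\pi_IY\cap[0,1]^j$ and the constant function one, gives
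$$
\mathbb E\,|\pi_IX_p\cap\pi_IY|\le(32b)^{j/2}\min\{1,|Z|(4h)^j\}^{1/2}.\tag{A.5}
$$
Taking expectations in (A.4) proves (6).

**Proof of (7).** Let $\chi_i$ clip its argument to $[z_i-2h,z_i+2h]$. If $x$ or $x'$ lies in $Q_z$, then
$$
h\,|\psi_z(x)-\psi_z(x')|\le\min\{h,\|x-x'\|_\infty\}\le\max_i|\chi_i(x_i)-\chi_i(x_i')| .
$$
Otherwise the left side is zero. By (5), $D_G(b\psi_z)\le\sum_iD_G(x\mapsto(b/h)\chi_i(x_i))$. Lemma A.3 bounds the expectation by $8db^2/h$.

**Proof of (8).** Put
$$
H_\lambda=\max_{x,x'}\{\lambda\|x-x'\|_\infty-\Delta_p(x)-\Delta_p(x')\}.
$$
Lemma A.3 with $\chi(t)=t$ gives $\mathbb EH_\lambda\le2d\lambda^2$.

Let $w$ be the sup-norm diameter of $X_p$. If $w\ge t$, then $H_{3b/t}\ge b$. Markov's inequality gives $\mathbb P(w\ge t)\le18db/t^2$, and hence $\mathbb E[w\mathbf 1\{w>h\}]\le Cb/h$.

The quantity $D_G(b\psi_z)$ is at most $\min\{b,H_{b/h}\}$, and it vanishes unless $Q_z$ meets $X_p$. By (A.4) with $Z=Z_h$,
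$$
\sum_{z\in Z_h}D_G(b\psi_z)\le C\Big[H_{b/h}+\frac{bw}{h}\mathbf 1\{w>h\}+b\sum_{|I|\ge2}h^{-|I|}|\pi_IX_p|\Big].
$$
The first two terms have expectation at most $Cb^2/h^2$. By (A.5), the last has expectation at most $Cb\sum_{j=2}^d(b/h^2)^{j/2}$, which is at most $Cb^2/h^2$ when $b\le h^2$. ∎

### A.5 Proof of Theorem 5.2

By Proposition 4.1, it suffices to take $\varepsilon$ to be a small multiple of $\eta/\log^2(1/\eta)$. Put $W=|Z(h,a)|/a^2$. Up to logarithms, the total budget is bounded by the largest $W$ over rounds and pairs $(h,a)\in\mathcal P$.

Write $\lessapprox$ for inequality up to a constant times a fixed power of $L$. We show that $W\lessapprox\varepsilon^{-\kappa}$ whenever $Z(h,a)$ is nonempty. Recall that $\varepsilon\le a\le2B_1h^\nu$.

Every selected node has $q_z(La)>\varepsilon ah^{-2\nu}/L$. For $\beta\in[1,2]$, apply (6) to $Z=Z(h,a)$ and use $\min\{1,t\}^{1/2}\le t^{1-1/\beta}$. This gives
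$$
|Z|\,\varepsilon ah^{-2\nu}\lessapprox|Z|^{1-1/\beta}\max\{1,a^{1/2}h^{-1/\beta}\}^d ,
$$
and therefore
$$
W\lessapprox a^{-2}\Big(\frac{h^{2\nu}}{\varepsilon a}\Big)^{\beta}\max\{1,a^{\beta/2}/h\}^d.\tag{A.6}
$$
This bound holds for both objectives. For net benefit, comparing (7) with the selection threshold also gives
$$
h^{2\nu-1}\gtrapprox\varepsilon.\tag{A.7}
$$

**Case 1: $a\le2B_1h^2$.** This is the only case when $\nu\ge2$. We have $\sum_z\Phi_z(La)\lessapprox a^2/h^2$. If $La\le h^2$, this is (8). Otherwise, (6) gives $\sum_z\Phi_z(La)\lessapprox a$, and $a\le La^2/h^2$.

Step 3 now implies $a^2\gtrapprox\varepsilon h^2$ and $|Z(h,a)|\lessapprox h^{2\nu-2}/\varepsilon$. Since $|Z_h|\lesssim h^{-d}$,
$$
W\lessapprox\min\{h^{2\nu-4}\varepsilon^{-2},\ h^{-d-2}\varepsilon^{-1}\}.
$$

- For $\nu\ge2$, the minimum is largest when $h^{2\nu+d-2}=\varepsilon$, where it equals $\varepsilon^{-\kappa}$.
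- For $3/2\le\nu<2$, the first term and (A.7) give $W\lessapprox\varepsilon^{-(2\nu+2)/(2\nu-1)}$.
- For $\nu<3/2$, the relations $\varepsilon h^2\lessapprox a^2\lesssim h^4$ give $h^2\gtrapprox\varepsilon$, so $W\lessapprox\varepsilon^{-(4-\nu)}$. This also suffices for $\nu\le1$, because then $4-\nu\le2+1/\nu\le\kappa$.

In the remaining cases $\nu<2$, so $\kappa\ge2$.

**Case 2: $2B_1h^2<a\le h$.** Choose $\beta\in[1,2]$ with $h=a^{\beta/2}$. By (A.6) and $\varepsilon\le a\le1$,
$$
W\lessapprox\varepsilon^{-\beta}a^{\nu\beta^2-\beta-2}\le\max\{\varepsilon^{-2},\ \varepsilon^{-2-(2\beta-\nu\beta^2)}\}.\tag{A.8}
$$
We always have $2\beta-\nu\beta^2\le1/\nu$. If $\nu\ge1$, we also have $2\beta-\nu\beta^2\le2-\nu$. This settles $\nu\le3/2$.

For $3/2<\nu<2$, rewrite the middle expression in (A.8) as $\varepsilon^{-\beta}h^{2\nu\beta-2-4/\beta}$. By (A.7), $h\gtrapprox h_*:=\varepsilon^{1/(2\nu-1)}$. Thus
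$$
W\lessapprox\max\{\varepsilon^{-2},h_*^{\beta-2-4/\beta}\}.
$$
Since $\beta-2-4/\beta\ge-5\ge-2\nu-2$, this is at most $\varepsilon^{-\kappa}$.

**Case 3: $a>\max\{h,2B_1h^2\}$.** Taking $\beta=2$ in (A.6) gives $W\lessapprox\varepsilon^{-2}h^{4\nu-d}a^{d-4}$. This expression is monotone in $h$, and $(a/(2B_1))^{1/\nu}\le h\le a$. Hence
$$
W\lessapprox\varepsilon^{-2}\max\{a^{4\nu-4},\ a^{d-d/\nu}\}.\tag{A.9}
$$
For $\nu\ge1$, this is $O(\varepsilon^{-2})$. For $\nu<1$, use $a\ge\varepsilon$ and $4-4\nu\le1/\nu$ to obtain $W\lessapprox\varepsilon^{-\kappa}$. ∎

### A.6 Proofs of Theorem 5.3 and Corollary 5.1

**Budget.** In Case 1 of Appendix A.5, use (A.6) with $\beta=1$, together with $|Z_h|\lesssim h^{-d}$ and $a\ge\varepsilon$:
$$
W\lessapprox\min\{h^{2\nu}\varepsilon^{-4},\ h^{-d}\varepsilon^{-2}\}\le\varepsilon^{-2-2d/(2\nu+d)} .
$$
Cases 2 and 3 arise only for $1\le\nu<2$. The bounds (A.8) and (A.9) use only (A.6), so they apply here and give $W\lessapprox\varepsilon^{-(4-\nu)}$. This is no larger, because
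$$
2-\nu\le\frac2{\nu+1}\le\frac{2d}{2\nu+d}\qquad(\nu\ge1,\ d\ge2).
$$

**Accuracy.** Fix $\omega$ and $p$, and define
$$
V(t)=\min\Big\{2d+1,\ \inf_{A\cap\mathcal S_t}c\Big\},\qquad t\in\mathbb R .
$$
Since $-d\le c\le2d$, the function $V$ is nonincreasing with total variation at most $3d+1$. Call $\tau$ *regular* if $|V(t)-V(\tau)|\le M|t-\tau|$ for all $t$. By the Hardy–Littlewood weak-type inequality for the measure $|dV|$, the irregular tolerances have Lebesgue measure at most $C/M$. Choose $M\asymp1/\gamma$ so that their probability is at most $\gamma/2$.

Suppose that $\tau$ is regular, $A\cap\mathcal S_\tau\ne\varnothing$, and $\Delta_{G^f}(\widehat x)<\eta/2$. Then
$$
V(\tau-\eta/(2M))\le V(\tau)+\eta/2<2d+1.
$$
The penalty in (4) vanishes on $\mathcal S_{\tau-\eta/(2M)}$, so $\max G^f\ge-V(\tau)-\eta/2$. With $t=f^\star-f(\widehat x)$, it follows that
$$
c(\widehat x)+[2M(t-\tau)+\eta]_+<V(\tau)+\eta .\tag{A.10}
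$$
This gives the cost bound in (3). If $t\ge\tau$, then $\widehat x\in\mathcal S_{t'}$ for all $t'>t$, and regularity gives $c(\widehat x)\ge V(\tau)-M(t-\tau)$. This contradicts (A.10). Thus $\widehat x\in\mathcal S_\tau$, and the decision succeeds.

Choose $\varepsilon$ so that the bound in Proposition 4.1 is at most $\gamma\eta/8$. By Markov's inequality, $\Delta_{G^f}(\widehat x)<\eta/4$ except on contexts of probability at most $\gamma/2$. This proves the claim for known $f^\star$.

Proposition 4.1 holds for any number used in place of $f^\star$ in (4). An error of at most $\eta/(16M)$ in that number changes $G^f$ by at most $\eta/8$, and so changes gaps by at most $\eta/4$. The preceding argument therefore still applies. ∎

**Proof of Corollary 5.1.** Under the stated covering condition, Zheng et al. (2026, Theorem 5.2) give a procedure whose recommendation after $N$ evaluations has expected optimality gap
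$$
\widetilde O\big((K/N)^{1/\max\{2,\,2+d/\nu-d/\alpha\}}\big).
$$
By Markov's inequality, the first term of the stated budget makes this gap at most $\eta/(32M)$ with probability $1-\gamma/4$. A further $\widetilde O(\eta^{-2})$ replications estimate the value at that design within $\eta/(32M)$ with probability $1-\gamma/4$. Apply Theorem 5.3 with both of its error probabilities equal to $\gamma/4$. ∎

### A.7 Proof of Theorem 5.4

The accuracy arguments above do not use the distribution of prices, so only the budget needs proof. Since $\nu\ge2$, every pair in $\mathcal P$ has $a\le2B_1h^2$.

Maximize the objective over the unpriced coordinates. The projection of a near-optimal design is near-optimal for the resulting $r$-dimensional problem. Each projected cube comes from at most $Ch^{r-d}$ cubes $Q_z$. Applying (6) in dimension $r$ therefore gives $\sum_zq_z(La)\lessapprox h^{r-d}$. For $r=0$, this bound is trivial.

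Every selected node has $q_z(La)>\varepsilon ah^{-2\nu}/L$, and $a\ge\varepsilon$. Hence
$$
W\lessapprox\min\{h^{2\nu+r-d}\varepsilon^{-4},\ h^{-d}\varepsilon^{-2}\}.
$$
If $d-r\ge2\nu$, the first term and $h\gtrsim\varepsilon^{1/\nu}$ give $W\lessapprox\varepsilon^{-2-(d-r)/\nu}$. Otherwise, the minimum is largest when $h^{2\nu+r}=\varepsilon^2$, where it equals $\varepsilon^{-2-2d/(2\nu+r)}$. The matching lower bound is Theorem 3.2. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 2.1

The interpolation spaces are nested. Thus $I_hf-I_{2h}f$ is a combination of the nodal basis functions at scale $h$, with coefficients $(f-I_{2h}f)(z)$. Divide these basis functions by a sufficiently large constant and multiply the coefficients by the same constant. This gives parts 1 and 2.

The Bramble–Hilbert lemma states that, on the unit cube, the $H^s$ distance from a function to the polynomials of degree less than $s$ is at most a constant times its $H^s$ seminorm. It holds for fractional $s$ as well (Dupont and Scott, 1980). Interpolation reproduces these polynomials, and $H^s$ embeds in the continuous functions. After scaling, every dyadic cube $Q$ of side $h$ satisfies
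$$
\|f-I_hf\|_{L_\infty(Q)}\le Ch^{s-d/2}|f|_{H^s(Q)} .
$$
Also $\sum_Q|f|_{H^s(Q)}^2\le|f|_{H^s(\mathcal X)}^2$, and each dyadic cube of side $2h$ contains boundedly many nodes of $Z_h$. Part 3 follows, using $|f|\le B$ for the coefficients at $h=1$. ∎

### B.2 Proof of Lemma 4.1

The functional $D_G$ is convex and even, and $D_G(0)=0$. This gives part 1.

For part 2, let $x^*$ maximize $G$. Then $E(\widehat x)-E(x^*)\ge\Delta_G(\widehat x)$. Using the pair $(\widehat x,x^*)$ in (5) gives $D_G(2E)\ge\Delta_G(\widehat x)$.

For part 3, write $G\pm E=\frac12(G'\pm2E)+\frac12(2G-G')$. Taking maxima and adding,
$$
\max(G+E)+\max(G-E)\le\tfrac12D_{G'}(2E)+\max G'+\max(2G-G').
$$
Subtract $2\max G$ from both sides. ∎

### B.3 Proof of Lemma A.1

**Scenario.** Let $t$ range over the $m$ points with $t_i\in\{(j-\frac12)/m_i:1\le j\le m_i\}$. Define blocks
$$
A_t=t+h\prod_i\{0,\dots,n_i-1\},\qquad A=\bigcup_tA_t .
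$$
The points of $A$ lie in $\mathcal X$ and are $h$-separated in sup norm. For $x\in A_t$, set
$$
c_0(x)=\sum_{i\le r}\{(t_i-1)x_i-t_i^2/2\}\in[-d,0].
$$
Put $u_i=1-p_i$. Up to a term that does not depend on the design,
$$
c(x)=\sum_{i\le r}\big\{\tfrac12(t_i-u_i)^2+(t_i-u_i)(x_i-t_i)\big\},\qquad x\in A_t .
$$

**Prior.** Independently for each block, leave it empty with probability $1/2$. Otherwise, place a bump $a\varphi((\cdot-v)/h)$ at a uniformly chosen $v\in A_t$. Let $f$ be the sum of these bumps. By (A.1), $f\in\mathcal F$.

**Prices that select a block.** Let $U_t=\{u:|u_i-t_i|\le w_i\text{ for }i\le r\}$, where
$$
w_i=\frac1{4m_i}\quad\text{if }n_i=1,\qquad w_i=\min\Big\{\frac1{4m_i},\frac a{8dn_ih}\Big\}\quad\text{otherwise}.
$$
These sets are disjoint and have equal probability. Their total probability is
$$
\prod_{i\le r}2m_iw_i\gtrsim\prod_{i\le r:\,n_i>1}\min\{1,am_i/(n_ih)\}.
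$$
Fix $u\in U_t$ and $x\in A_{t'}$, and consider the contribution of coordinate $i$ to $c(x)-c(t)$.

- If $t_i'=t_i$, its absolute value is at most $a/(8d)$.
- If $t_i'\ne t_i$, then $|t_i'-u_i|\ge3/(4m_i)$ and $|x_i-t_i'|\le1/(8m_i)$. The contribution is at least $(9-3-1)/(32m_i^2)\ge a$.

If block $t$ has a bump, its center thus has net benefit at least $-c(t)+7a/8$. Every other design has net benefit at most $-c(t)+a/8$. Missing the center costs at least $3a/4$.

**Testing.** Let $N_t$ count evaluations in the supports of the possible bumps of block $t$. Let $\mathbb E^t$ denote expectation given that this block is empty. Apply (A.2) conditionally on the other blocks, followed by the inequalities of Pinsker and Jensen. For each $u\in U_t$, the probability of returning the center, given that block $t$ has a bump, is at most
$$
\frac1n+\frac a{2\sigma}\sqrt{\frac{\mathbb E^tN_t}{n}} .
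$$
Each block is empty with probability $1/2$, so $\sum_t\mathbb E^tN_t\le2\sum_t\mathbb EN_t\le2N$. The average of the last display over $t$ is therefore at most
$$
\frac12+\frac a{2\sigma}\sqrt{\frac{2N}{mn}}\le\frac34 .
$$
The Bayes regret is at least $\frac{3a}4\cdot\frac12\cdot\frac14\prod_{i\le r}2m_iw_i$, which proves the claim. ∎

### B.4 Proof of Lemma A.2

**One dimension.** The set $\Gamma$ is compact. For $(x,p),(x',p')\in\Gamma$, adding the two near-optimality inequalities gives
$$
(x-x')(p-p')\le2b.\tag{B.1}
$$
Let $P_x$ and $X_p$ be the sections of $\Gamma$, with diameters $w(x)$ and $v(p)$. Let $p_-$ and $p_+$ be the smallest and largest points of $P_x$. For $p\in P_x$ strictly between them, apply (B.1) to $(x,p_\pm)$ and each point $(x',p)\in\Gamma$. This gives
$$
v(p)\le\frac{2b}{p-p_-}+\frac{2b}{p_+-p}.
$$
Taking square roots and integrating, and then using the symmetry of (B.1), we obtain
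$$
\int_{P_x}\sqrt{v(p)}\,dp\le\sqrt{32b\,w(x)},\qquad\int_{X_p}\sqrt{w(x)}\,dx\le\sqrt{32b\,v(p)} .
$$
The part of $\Gamma$ where $v$ or $w$ vanishes is null. For $F_1,F_2\ge0$, the Cauchy–Schwarz inequality (Schur's test) gives
$$
\iint_\Gamma F_1(x)F_2(p)\le\Big(\iint_\Gamma F_1^2\sqrt{v/w}\Big)^{1/2}\Big(\iint_\Gamma F_2^2\sqrt{w/v}\Big)^{1/2}\le\sqrt{32b}\,\|F_1\|_2\|F_2\|_2 .
$$

**Induction on dimension.** Write $x=(x_1,x')$ and $p=(p_1,p')$. Let $\Gamma_1(p')$ be the one-dimensional set associated with
$$
x_1\mapsto\max_{x'}\{g(x_1,x')-p'\cdot x'\}.
$$
Let $\Gamma'(x_1)$ be the $(d-1)$-dimensional set associated with $g(x_1,\cdot)$, taken to be empty if that function is identically $-\infty$. Both functions are upper semicontinuous.

If $(x,p)\in\Gamma$, then $(x_1,p_1)\in\Gamma_1(p')$ and $(x',p')\in\Gamma'(x_1)$. Hence, for $F\ge0$,
$$
\int\mathbf 1_\Gamma(x,p)F(p)\,dp\le\int\mathbf 1_{\Gamma'(x_1)}(x',p')\Big[\int\mathbf 1_{\Gamma_1(p')}(x_1,p_1)F(p_1,p')\,dp_1\Big]dp' .
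$$
For each $p'$, the inner operator has norm at most $\sqrt{32b}$. The bracket, as a function of $(x_1,p')$, therefore has $L_2$ norm at most $\sqrt{32b}\,\|F\|_2$. For each $x_1$, the outer operator has norm at most $(32b)^{(d-1)/2}$ by induction. Fubini's theorem completes the proof. ∎

### B.5 Proof of Lemma A.3

Fix all prices except $p_i$. For $t\in\mathbb R$, let $y(t)$ be the $i$th coordinate of a maximizer when $p_i=t$. Comparing the maximizers at two prices shows that $y$ is nonincreasing.

At $p_i=t$, optimality at the price $t-\lambda$ gives $\Delta_p(x)\ge\lambda\{x_i-y(t-\lambda)\}$. Gaps are nonnegative and $\chi$ is nondecreasing and $1$-Lipschitz, so
$$
\Delta_p(x)\ge\lambda\{\chi(x_i)-\chi(y(t-\lambda))\}.
$$
Optimality at $t+\lambda$ similarly gives $\Delta_p(x')\ge\lambda\{\chi(y(t+\lambda))-\chi(x_i')\}$. Substituting both bounds into (5),
$$
D_G\big(x\mapsto\lambda\chi(x_i)\big)\le\lambda\{\chi(y(t-\lambda))-\chi(y(t+\lambda))\}.
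$$
The integral of the right side over $t\in[0,1]$ is
$$
\lambda\int_{-\lambda}^{\lambda}\{\chi(y(t))-\chi(y(1+t))\}\,dt\le2\lambda^2\{\chi(1)-\chi(0)\}.
$$
Averaging over the other prices proves the lemma. ∎
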